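\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\intercal}}
\newcommand{\Sig}{{\boldsymbol\Sigma}_G}
\newcommand{\tSig}{\widetilde{\boldsymbol\Sigma}_G}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\cS}{{\cal S}}

\begin{document}

\title{Boundary Knots and the Limits of\\ Dimension Reduction via MARS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Li and Xia (2023) estimate the sufficient dimension reduction space from the outer product of the gradients of a MARS fit. They bound the error by $(m/n)^{1/2}$ plus a bias term, where $m$ is the number of selected basis functions. We determine the exact exponent of this error for a linear regression function with distinct non-zero absolute slopes and a uniform design on $[0,1]^p$, $p\ge2$, when MARS takes a fixed number $K\ge p$ of forward steps (additive ones if $K>p$). Although $m$ is bounded and there is no bias, the error is a random power of $n$, whose limit law we compute. With the usual knots and generalized cross-validation, the estimated direction collapses onto a coordinate axis with probability tending to $1-2^{-K}$, and dimension reduction turns a consistent fit into an inconsistent one. For these knots and $K=p$, no pruning rule that keeps the fit consistent can guarantee an exponent below $-1/3$, and BIC attains this exponent. For smooth multiple-index models and designs, with a grid of $N$ candidate knots that is not too fine, we prove an upper bound valid for every selection rule. Its powers of $N$ cannot in general be lowered.
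\end{abstract}

\section{Introduction}\label{sec1}

In a multiple-index model the regression function $G$ depends on $p$ covariates through a few linear combinations. Their span, the sufficient dimension reduction (SDR) space, is the range of $\Sig={\sf E}[G'(X)G'(X)\T]$. One can therefore fit $G$, differentiate the fit, and take the leading eigenvectors of the average outer product of the gradients. This scheme has been justified for local linear smoothers \citep{XTLZ02}, for kernel methods \citep{FL14,ZDDF26} and for smoothed gradients \citep{YXKH23}. For a single index, refinements of gradient averaging reach the root-$n$ rate \citep{HJS01}.

\citet{LLX23} obtain the gradients from the multivariate adaptive regression spline (MARS) of \citet{F91}, and then refit MARS on the estimated indices, a procedure they call drMARS. Their Theorems 1 and 2 give the rate $(m/n)^{1/2}$ plus a bias term for both $\Sig$ and the SDR space. Here $m$ counts the selected basis functions, while the number of candidates may be almost as large as $n$. The most favourable case is a linear $G$, which MARS represents exactly with boundedly many terms, so that the stated rate is root-$n$.

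This paper finds the actual rate in that case, for a uniform design and slopes of distinct non-zero sizes. We analyse the forward and backward algorithms themselves. There are $K$ forward steps, where either $K=p$ and the interaction order is arbitrary, or $K>p$ is fixed and the fit is additive. With about $n^\gamma$ candidate knots per covariate, the selected knots lie at distances $n^{-V_1},\dots,n^{-V_K}$ from the boundary, and the $V_k$ are asymptotically independent and uniform on $[0,\gamma]$. The error in $\Sig$ is then $n^{\psi(V)+o_P(1)}$, where $V=\max_kV_k$ and
\begin{equation}\label{psi}
\psi(v)=\max\left\{\frac{v-1}{2},\ 2v-1\right\}.
\end{equation}
So the root-$n$ rate fails for every $\gamma>0$, and consistency holds if and only if $\gamma\le1/2$. Standard MARS has $\gamma=1$. We also find the best exponent that pruning can achieve when $K=p$, and we prove a general upper bound whose dependence on the number of knots matches (\ref{psi}).

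The closest earlier work concerns the preference of regression trees for end cuts \citep[Section 11.8]{BFOS84}. \citet{CKY26} show that, under pure noise, a CART split falls polynomially close to the boundary with non-vanishing probability. They deduce that a small integrated error can hide a large uniform error, and \citet{XCT26} extend the result on splits to weak signals. For MARS, \citet{F91} already guards against end effects by excluding a few extreme knots, and \citet{O91} studies the cost of searching for a knot. Our logarithmic change of time is that of \citet{DE56}, and the uniform location of the maximum of a stationary Gaussian process is classical \citep{LLR83}. What we add is the exact joint law of successive greedy knots, each chosen after a global refit, and its consequences for dimension reduction. Here the boundary effect does not stay local: a vanishing fraction of the sample determines an estimate that averages over all of it.

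Section \ref{sec2} gives the limit laws. Section \ref{sec3} treats optimal pruning and the upper bound. Section \ref{sec4} gives lower bounds for nonlinear functions and for longer runs with interactions, and Section \ref{sec5} concludes. All proofs are in the appendix. We write $|\cdot|$ for the Euclidean norm and $\Vert\cdot\Vert$ for the spectral norm. For functions, $\Vert\cdot\Vert_2$ is the norm of $L^2([0,1]^p)$ and $\Vert\cdot\Vert_n$ is the empirical $L^2$ norm. The $j$-th coordinate vector is $e_j$, $\log_nz=\log z/\log n$, and ``w.p.a.1'' means with probability approaching one.

\section{Limit laws for the knots and the SDR estimate}\label{sec2}

We observe
\[
Y_i=G(X_i)+\varepsilon_i,\qquad G(x)=G_0({\mathbf B}\T x),\qquad i=1,\dots,n,
\]
where ${\mathbf B}$ is $p\times d$ with orthonormal columns. Let $T_j$ be the set of candidate knots for $x_j$, and let $R\le p$ be the interaction order.

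The forward pass starts from the constant. Each step chooses an existing term $h$ with fewer than $R$ factors, a covariate $x_j$ absent from $h$, and a knot $t\in T_j$. It adds the reflected pair $h(x)(x_j-t)_+$ and $h(x)(t-x_j)_+$, and the choice minimises the residual sum of squares (RSS). A term that is a linear combination of earlier terms is not kept. If $h\equiv1$ we call the pair a main effect. The hinge with the smaller support is then called \emph{short}, and the other \emph{long}.

After $K$ steps, the backward pass repeatedly deletes the non-constant term whose removal raises the RSS least. Among the resulting models, including the full one, generalized cross-validation (GCV) minimises ${\rm RSS}/\{1-c(m)/n\}^2$. Here $m$ is the number of terms and $c(\cdot)$ is a fixed increasing affine function.

Let $\widetilde G$ be the least squares fit on the chosen terms and $\widetilde G'$ its vector of right partial derivatives. The estimate $\widetilde{\mathbf B}$ of \citet{LLX23} consists of the $d$ leading eigenvectors of
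\[
\tSig=\frac1n\sum_{i=1}^n\widetilde G'(X_i)\widetilde G'(X_i)\T .
\]
For $d=1$ we write $\beta$ and $\widetilde\beta$, with the sign chosen so that $\widetilde\beta\T\beta\ge0$.

\begin{assumption}\label{ass1}
(i) The $X_i$ are i.i.d.\ uniform on $[0,1]^p$, with $p\ge2$ fixed. The $\varepsilon_i$ are i.i.d., independent of the covariates and sub-Gaussian, with mean zero and variance $\sigma^2>0$.

(ii) One of two knot schemes is used. \emph{Grid knots:} $T_j=\{1/N,\dots,(N-1)/N\}$, where $\log_nN\to\gamma\in(0,1]$ and $N\log^2n=o(n)$. \emph{Sample knots:} $T_j$ consists of order statistics of the $j$-th covariate with non-random ranks in $\{2,\dots,n-1\}$, and successive ranks, counting $0$ and $n+1$, differ by $O(\log n)$. In this case we put $N=n$ and $\gamma=1$.

(iii) $G(x)=b_0+b\T x$ with $|b_1|>\cdots>|b_p|>0$. Thus $d=1$, $\beta=b/|b|$ and $\Sig=bb\T$.

(iv) $K\ge p$ is fixed, and either $R=1$ or $K=p$.
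\end{assumption}

\begin{remark}
Sample knots cover Friedman's rules for main effects, which omit a fixed number of observations at each end and $O(\log n)$ observations between knots. The case $K=p$ arises for any $R$ if the forward pass refuses steps that explain less than a small fixed fraction of the variance. Indeed, by the argument in the proof of Theorem \ref{th1}, step $k\le p$ lowers the RSS by $nb_k^2/12+o_P(n)$, and the next step would lower it by only $O_P(\log n)$.
\end{remark}

Let $t_k$ be the distance from the $k$-th selected knot to the nearer end of $[0,1]$, and put $V_k=-\log_nt_k$.

\begin{theorem}\label{th1}
Under Assumption \ref{ass1}, w.p.a.1 every forward step adds a main effect, and step $k\le p$ uses $x_k$. Moreover
\[
(V_1,\dots,V_K)\ \stackrel{d}{\longrightarrow}\ \gamma\,(U_1,\dots,U_K),
\]
where the $U_k$ are independent and uniform on $[0,1]$.
\end{theorem}

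Let $V=\max_kV_k$, and let $x_J$ be the covariate carrying the corresponding knot.

\begin{theorem}\label{th2}
Let Assumption \ref{ass1} hold, with pruning by GCV or no pruning.

(i) W.p.a.1 no term is deleted and the selected space contains $G$. Also $\Vert\widetilde G-G\Vert_2^2=O_P(n^{-1}\log\log n)$.

(ii) With $\psi$ as in (\ref{psi}),
\[
\log_n\Vert\tSig-\Sig\Vert=\psi(V)+o_P(1),\qquad
\log_n|\widetilde\beta-\beta|=\min\{\psi(V),0\}+o_P(1).
\]

(iii) The probability of $\{V>1/2\}$ tends to $\{1-(2\gamma)^{-K}\}_+$. On this event $\widetilde\beta=\pm e_J+o_P(1)$, and
\[
\inf_g\int_{[0,1]^p}\{g(\widetilde\beta\T x)-G(x)\}^2dx\ \ge\ \frac{|b|^2-b_J^2}{12}-o_P(1),
\]
where the infimum is over all measurable functions $g$.
\end{theorem}

\begin{remark}
Up to logarithmic factors, a short hinge of width $t$ fitted to noise has slope $(nt^3)^{-1/2}$. It contributes $(nt)^{-1/2}$ to the mean gradient and $(nt^2)^{-1}$ to the mean squared gradient, which are the two branches of $\psi$. For $0<a<1/2$, Theorems \ref{th1} and \ref{th2} give
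\[
{\sf P}\big(|\widetilde\beta-\beta|\le n^{-a}\big)\to\min\left\{1,\frac{1-2a}{\gamma},\frac{1-a}{2\gamma}\right\}^K .
\]
For sample knots and $K=10$, the direction is recovered with limiting probability $1/1024$. By (i) and (iii), drMARS with the true dimension is then inconsistent, although the MARS fit it starts from has an almost parametric rate. The bound in (iii) does not apply to the variant in \citet[Section 3]{LLX23} that retains the original covariates in the second stage.
\end{remark}

\begin{remark}
Take $R=1$ and grid knots. The dictionary is non-random and meets the growth condition in Assumption 1 of \citet{LLX23}. Its Gram matrix is positive definite once the redundant hinges are removed, as they must be whenever a covariate has two knots. By Theorem \ref{th2}(i), w.p.a.1 there are $p+K$ non-constant terms and the bias is zero. Their bounds for $\tSig$ and $\widetilde{\mathbf B}$ would then be $O_P(n^{-1/2})$, contrary to Theorem \ref{th2}(ii).

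Their proof uses a uniform lower bound on the smallest eigenvalue of the Gram matrix, and their Remark 2 notes that the rates deteriorate without one. On the grid this eigenvalue is $O(N^{-3})$, so a uniform lower bound confines the theory to bounded $N$. Theorem \ref{th4} below is a replacement for growing $N$.
\end{remark}

\section{Optimal pruning and a matching upper bound}\label{sec3}

We first ask how much a better backward pass could achieve. Let $K=p$, so that the model has one long and one short hinge in each covariate. Deleting a long hinge raises the RSS by order $n$ and makes the fit inconsistent. A rule that keeps the fit consistent therefore chooses, w.p.a.1, a set $I\subset\{1,\dots,p\}$ of short hinges to delete. Let $\widetilde\beta_I$ be the direction obtained after refitting.

\begin{theorem}\label{th3}
Let Assumption \ref{ass1} hold with $K=p$, and put ${\cal E}(I)=\max\{-1/2,\log_n|\widetilde\beta_I-\beta|\}$. Then
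\[
\min_I{\cal E}(I)=\max\left\{-\frac12,\ \max_{j\le p}\min\left(\frac{V_j-1}{2},-V_j\right)\right\}+o_P(1).
\]
The backward pass with the BIC criterion $n\log{\rm RSS}+m\log n$ attains this minimum up to $o_P(1)$. In particular, for every $\eta>0$, BIC has error $O_P(n^{-1/3+\eta})$, whereas if $\gamma\ge1/3$,
\[
\liminf_{n\to\infty}{\sf P}\Big(\min_I|\widetilde\beta_I-\beta|\ge n^{-1/3-\eta}\Big)>0 .
\]
\end{theorem}

\begin{remark}
The lower bound applies even to an oracle that knows $\beta$. Keeping a short hinge costs about $(nt)^{-1/2}$. Deleting it leaves the fit flat on a slab of width $t$ and costs about $t$. The two costs agree at $t=n^{-1/3}$.

The obstacle can be avoided in this model by changing $\tSig$ itself. By (\ref{grad}) in the appendix, averaging the outer products only over a fixed interior cube gives a root-$n$ direction under the conditions of Theorem \ref{th2}. Weights that vanish at the boundary are a familiar device for average derivatives \citep{NS93}.
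\end{remark}

We next consider general multiple-index models and arbitrary selection rules.

\begin{assumption}\label{ass2}
(i) The $X_i$ are i.i.d.\ with a Lipschitz density on $[0,1]^p$ that is bounded away from zero, and $p$ is fixed. The errors are as in Assumption \ref{ass1}(i).

(ii) $G'$ is Lipschitz and $\Sig$ has rank $d$.

(iii) $T_j=\{1/N,\dots,(N-1)/N\}$ with $N^R\log n=o(n)$.
\end{assumption}

Select the constant and some products of at most $R$ hinges in distinct covariates, in any data-dependent way. Let $m$ be the total number of terms. Let $\widetilde G$ and $G_o$ be the least squares fits of $(Y_i)$ and of $(G(X_i))$ on these terms, and put $\rho_n=\Vert G_o'-G'\Vert_n$. This is at most the uniform gradient bias used by \citet{LLX23}.

\begin{theorem}\label{th4}
Under Assumption \ref{ass2}, both $\Vert\tSig-\Sig\Vert$ and $\Vert\widetilde{\mathbf B}\widetilde{\mathbf B}\T-{\mathbf B}{\mathbf B}\T\Vert$ are
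\[
O_P\left(\Big(\frac{Nm\log n}{n}\Big)^{1/2}+\frac{N^2m\log n}{n}+\rho_n+\rho_n^2\right).
\]
\end{theorem}

\begin{remark}
In the setting of Theorem \ref{th2} with $N=\lfloor n^\gamma\rfloor$ and $\gamma<1/R$, the bound is $n^{\psi(\gamma)+o(1)}$. For each $\eta>0$, the error of $\tSig$ exceeds $n^{\psi(\gamma)-\eta}$ with probability bounded away from zero. So does the error of $\widetilde\beta$ when $\gamma\le1/2$. Taking $\gamma$ small shows that the power of $N$ in the first term cannot be lowered for any $R$. Taking $1/3<\gamma<1/2$ shows the same for the second term when $R\le2$.
\end{remark}

\section{Nonlinear functions and interactions}\label{sec4}

The divergence of $\tSig$ is not confined to Assumption \ref{ass1}(iii) and (iv). Call a sequence of additive least squares fits \emph{saturated} if the largest reduction in RSS available from one more main effect is $o_P(\log\log n)$. For example, suppose that the forward pass runs until no pair lowers GCV, and that it ends with $o_P(n)$ terms. The available reduction is then $O_P({\rm RSS}/n)=O_P(1)$, so the fit is saturated.

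\begin{theorem}\label{th5}
Let Assumption \ref{ass1}(i) and (ii) hold.

(i) Let $G$ be any additive Lipschitz function, and let $\widetilde G$ be a saturated fit with $R=1$ and any number of terms. If $\Vert\widetilde G-G\Vert_2=O_P(n^{-a})$ for some $a>1-\gamma$, then for every $\eta>0$,
\[
\Vert\tSig\Vert\ge n^{2(a+\gamma-1)-\eta}\quad\text{w.p.a.1}.
\]

(ii) Let Assumption \ref{ass1}(iii) hold, with grid knots, any $R$, any fixed $K\ge p$, and pruning by GCV or no pruning. Put $V^\dagger=\max_{k\le p}V_k$. On the event $\{V^\dagger>1/2\}$, whose probability tends to $\{1-(2\gamma)^{-p}\}_+$,
\[
\log_n\Vert\tSig\Vert\ge2V^\dagger-1-o_P(1).
\]
\end{theorem}

\begin{remark}
With sample knots, part (i) says that a saturated additive fit cannot both converge to $G$ at a polynomial rate and keep $\tSig$ bounded. The lower bound grows as the fit improves. We do not claim that saturation survives the backward pass, and Theorem \ref{th5} makes no statement about eigenvectors.
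\end{remark}

\section{Conclusion}\label{sec5}

In the linear model studied here, the accuracy of dimension reduction via MARS is set by the selected knot nearest the boundary. The number of terms and the bias do not suffice to control it. The error has a random exponent, consistency is lost beyond $n^{1/2+o(1)}$ candidate knots, and with the usual knots and $K=p$ optimal pruning stops at the exponent $-1/3$.

The limits are taken on a logarithmic scale and may be approached slowly. We report no simulations. The exact law remains open for dependent covariates, for a growing number of steps, and for interactions when $K>p$.

\appendix
\section*{Appendix: Proofs of the theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letters $c$ and $C$ denote positive constants that need not be the same at each appearance. Put
\[
L=\log n,\quad u=(2\log L)^{1/2},\quad \ell=\lceil\log L\rceil^2,\quad \tau=e^{-\ell},\quad \lambda=2\ell^2 .
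\]
Then $\log\lambda=o(u^2)$. We write $a\approx a'$ if $a-a'=O_P(L^{-C})$ for every $C$, uniformly in the indices involved. Every positive power of $\tau$ is $\approx0$.

A function of $x$ is identified with its vector of values at $X_1,\dots,X_n$, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The projection onto a subspace $\cS$ is $\Pi_{\cS}$, and ${\sf P}_n$ is the empirical measure. We use the following standard facts.

\begin{itemize}
\item[(S1)] Let $\xi_1,\dots,\xi_n$ be independent, centred and uniformly sub-Gaussian. Then ${\sf P}(\max_{r\le k}|\sum_{i\le r}\xi_i|>zk^{1/2})\le2e^{-cz^2}$. For a fixed $m$-dimensional $\cS$, ${\sf P}(|\Pi_{\cS}\xi|^2>C(m+z))\le e^{-z}$.
\item[(S2)] For a fixed Vapnik--Chervonenkis (VC) class of sets, w.p.a.1 every member satisfies $|{\sf P}_n(A)-{\sf P}(A)|\le C\{({\sf P}(A)L/n)^{1/2}+L/n\}$ \citep[Section 5]{BBL05}.
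\item[(S3)] If $H_n$ is the empirical distribution function of a uniform sample with minimum $D_{(1)}$, then $\sup_{v>0}H_n(v)/v$ and $\sup_{D_{(1)}\le v\le1}v/H_n(v)$ are $O_P(1)$ \citep[Chapter 10]{SW86}.
\item[(S4)] The partial sums $S_k$ of i.i.d.\ standardised sub-Gaussian variables can be coupled with a Brownian motion $B$ so that $\max_{k\le n}|S_k-B(k)|=O_P(L)$ \citep{KMT76}.
\item[(S5)] Let $M=\sup|Z|<\infty$ for a separable centred Gaussian process with unit variances. Then ${\sf P}(M>{\sf E}M+z)\le e^{-z^2/2}$ \citep{B75}, and $\sup_z{\sf P}(|M-z|\le\delta)\le4\delta({\sf E}M+1)$ \citep{CCK14}.
\end{itemize}
If $W$ is a Brownian motion and $-\log t$ ranges over an interval of length $z\ge2$, then
\begin{equation}\label{bm}
{\sf E}\sup_t\ t^{-1/2}\sup_{v\le t}|W(v)|\le C(\log z)^{1/2}.
\end{equation}
To see this, cut the interval into unit pieces and use scaling and the reflection principle.

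\medskip\noindent\emph{Faces and hinges.} Each covariate $x_j$ has two faces $F$, with \emph{depth} $D^F=x_j$ or $D^F=1-x_j$. A knot is described by its nearer face, its depth $t\le1/2$ and its \emph{level} $s=-\log t$. Let $\phi_t(v)=\sqrt3\,t^{-3/2}(t-v)_+$, which has unit norm in $L^2(0,\infty)$. For any $\phi$, write $\phi^F=n^{-1/2}\phi(D^F)$. Together with the constant, a main effect spans the same space as $1$, $x_j$ and $\phi_t^F$.

\medskip\noindent\emph{Blocks, gaps and segments.} Let $Q$ be the largest integer with $3\ell+Q\lambda\le\log N$, and put $t_0=e^{-2\ell-Q\lambda}$. Then
\[
Q\lambda/L\to\gamma,\qquad 1/(N\tau)\le t_0\le e^\lambda/(N\tau).
\]
The \emph{main zone} consists of the depths $[t_0,\tau]$, that is, the levels $[\ell,2\ell+Q\lambda]$. Its \emph{gaps} are the level intervals $[\ell+q\lambda,2\ell+q\lambda]$, $0\le q\le Q$. For $1\le q\le Q$, \emph{block} $q$ is the interval between gaps $q-1$ and $q$. The \emph{segments} are $[(2r+1)\ell,(2r+2)\ell]$, $0\le r\le Q\ell$. Every $\ell$-th segment is a gap, and the others lie in blocks.

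\medskip\noindent\emph{Atoms.} Let $\Phi$ be the set of unit-norm functions in ${\rm span}\{\phi_t,\phi_{t'}\}$, with $t$ and $t'$ in the main zone. For $t\ne t'$, let $\chi_{t,t'}$ be such a function that is orthogonal to $\phi_t$. An \emph{atom} of width $t$ is a continuous non-increasing function $\kappa$ with $0\le\kappa\le t^{-1/2}$ that vanishes on $[t,\infty)$.

If $\phi\in\Phi$ and $t<t'$, direct integration gives $1=\int\phi^2\ge\{t\phi(0)^2+t'\phi(t)^2\}/6$. Now $\phi$ is $\{\phi(0)-\phi(t)\}(1-v/t)_+$ plus $\phi(t)$ times a function that equals one on $[0,t]$ and falls linearly to zero at $t'$. Hence $\phi$ is a combination of two atoms, of widths $t$ and $t'$, with bounded coefficients. Atoms of widths $t\le t'$ satisfy
\begin{equation}\label{atom}
\int\kappa\kappa'\le(t/t')^{1/2},\qquad\Big|\int\kappa\,dW\Big|\le t^{-1/2}\sup_{v\le t}|W(v)|,
\end{equation}
the latter by integration by parts.

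For a face $F$ of $x_j$, let $\bxi_i^F\in\mathbb R^p$ have first entry $\varepsilon_i/\sigma$ and remaining entries $\sqrt{12}(X_{il}-1/2)$, $l\ne j$.

\begin{lemma}\label{le1}
Let Assumption \ref{ass1}(i) and (ii) hold. On a suitable probability space there are independent $p$-dimensional standard Brownian motions $W_F$, one for each face, such that the following hold uniformly over $\phi,\chi\in\Phi$ and over affine functions $a$ with $|a|=1$.

(a) $\sum_i\phi^F(X_i)\bxi_i^F\approx W_F(\phi):=\int\phi\,dW_F$.

(b) $\langle\phi^F,\chi^{F'}\rangle\approx1\{F=F'\}\int\phi\chi$, and $\langle\phi^F,a\rangle\approx0$.

(c) Let $h=\phi_t^F/|\phi_t^F|$ for a candidate knot outside the main zone. Uniformly over such knots, $\sum_ih(X_i)\bxi_i^F=o_P(u)$, and $|\langle h,a\rangle|\le1-c$ w.p.a.1. Also $\langle h,\phi_{t'}^{F'}\rangle\approx0$ whenever the level of $t'$ lies in a block.
\end{lemma}

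\noindent{\bf Proof of Lemma \ref{le1}}. (a) Put $S_F(v)=n^{-1/2}\sum_i\bxi_i^F1\{D_i^F\le v\}$. By the decomposition into atoms and integration by parts, it suffices to show that
\begin{equation}\label{kmt}
t^{-1/2}\sup_{v\le t}|S_F(v)-W_F(v)|\approx0,\qquad t\in[t_0,\tau].
\end{equation}
Let $E_F$ be the set of observations with $D_i^F\le\tau$ and all other coordinates in $(\tau,1-\tau)$. These sets are disjoint. Condition on them and on the depths of their members, and order each set by depth. Divide the covariate entries of $\bxi_i^F$ by $1-2\tau$. Each face and each entry then gives an i.i.d.\ standardised sequence with a fixed law, and these sequences are independent. Extend them to infinite sequences and apply (S4) to each separately. This gives independent $p$-dimensional Brownian motions $B_F$. Set $W_F(v)=n^{-1/2}B_F(nv)$.

We bound the errors for $n^{1/2}S_F(v)$, $v\le t$, using $nt\ge1/\tau$. The coupling contributes $O_P(L)$. The factor $1-2\tau$ contributes $O_P(\tau(ntL)^{1/2})$.

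By (S2), the number of members of $E_F$ with depth at most $v$ differs from $nv$ by at most $Cnt(\tau L)^{1/2}$. W.p.a.1, $|B_F(y)-B_F(y')|\le C\{L(|y-y'|+1)\}^{1/2}$ for all $y,y'\le n$. So the change of time contributes $O_P((ntL)^{1/2}(\tau L)^{1/4})$.

Finally, at most $C(\tau nt+L)$ observations of depth at most $t$ lie outside $E_F$. Given their labels and depths, their vectors $\bxi_i^F$ are independent and uniformly sub-Gaussian. They are centred, by the symmetry $x_l\mapsto1-x_l$. By (S1) they contribute $O_P(\{L(\tau nt+L)\}^{1/2})$. Each of the four bounds is $\approx0$ after division by $(nt)^{1/2}$, which proves (\ref{kmt}).

(b) Consider atoms of widths $t\le t'$, and let $H_n$ be the empirical distribution function of $D^F$. The product of the atoms is non-increasing, at most $1/t$, and zero beyond $t$. For $F=F'$ the error is therefore at most $\sup_{v\le t}|H_n(v)-v|/t$, which is $\approx0$ by (S2). For $F\ne F'$, (S2) bounds the inner product by $C(tt'+L/n)(tt')^{-1/2}\approx0$. The entries of $a$ are $O_P(n^{-1/2})$, so its inner product with $\kappa^F$ is $O_P(\tau^{1/2})$.

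(c) W.p.a.1 every candidate has $t\ge D_{(2)}$, the second smallest depth, and $t\ge\tau/N$. The ratio $\vartheta=D_{(1)}/D_{(2)}$ is uniform on $(0,1)$, and
\[
\sum_i(t-D_i^F)_+^2\ge(1-\vartheta)^2t^2nH_n(\vartheta t).
\]
Since $\vartheta t\ge D_{(1)}$, (S3) gives $1/|\phi_t^F|=O_P(1)$ uniformly.

The depths outside the main zone cover $O(\lambda)$ dyadic scales. Condition on $x_j$, apply (S1) at each scale, and use (S3). This gives $t^{-1/2}\sup_{v\le t}|S_F(v)|=O_P((\log\lambda)^{1/2})=o_P(u)$, and the first claim follows.

The vector $h$ vanishes on a half cube. By the law of large numbers, w.p.a.1 this half cube carries at least a fixed proportion of $|a|^2$ for every affine $a$. This is the second claim.

For the third, note that $t_0/\tau\le t'\le\tau^2$. If $t<t_0$, then $h$ has at most $2nt_0$ non-zero entries, so the inner product is $O_P((t_0/t')^{1/2})$. If $t>\tau$, the entries of $h$ are $O_P((nt)^{-1/2})$, so it is $O_P((t'/t)^{1/2})$. Both are $O_P(\tau^{1/2})$. \hfill$\Box$

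\medskip
For $k\le p$, let $\xi^{(k)}_i=\varepsilon_i+\sum_{l>k}b_l(X_{il}-1/2)$, with variance $\sigma_k^2$, and call the two faces of $x_k$ \emph{eligible} at step $k$. For $k>p$, put $\xi^{(k)}=\varepsilon$ and $\sigma_k=\sigma$, and call all faces eligible. For eligible $F$ we have $\xi_i^{(k)}/\sigma_k=\omega_k\T\bxi_i^F$, where $\omega_k$ is a unit vector with first entry $\sigma/\sigma_k$. Define
\[
Z_{k,F}(s)=\omega_k\T W_F(\phi_{e^{-s}}).
\]
A \emph{cell} $(F,q)$ is a face together with a block. Its \emph{height} $M_k(F,q)$ is the supremum of $|Z_{k,F}|$ over that block.

\begin{lemma}\label{le2}
There are random cells $(F_k,q_k)$, $k\le K$, with $F_k$ eligible at step $k$ and $(q_1,\dots,q_K)/Q\stackrel{d}{\to}(U_1,\dots,U_K)$, such that for every $\eta\in(0,1/4)$ the following hold w.p.a.1.

(a) $M_k(F_k,q_k)^2\ge(1-\eta)u^2$. Moreover $M_k(F_k,q_k)-L^{-4}$ exceeds the height $M_k$ of every eligible cell other than $(F_1,q_1),\dots,(F_k,q_k)$. It also exceeds $|Z_{k,F}(s)|$ for every eligible $F$ and every $s$ in a gap.

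(b) For all faces, and all $t,t'$ in the main zone with $0<|\log(t/t')|\le\lambda$,
\[
|W_F(\phi_t)|^2+|W_F(\chi_{t,t'})|^2\le(1+\eta)u^2 .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le2}}. Consider either the family of blocks or the family of segments. Each consists of $L^{1-o(1)}$ intervals of equal length, and at most $L$ of them, separated by distance $\ell$. For levels in such an interval $[s_1,s_2]$, replace $\phi_t$ by its restriction to $v>e^{-s_2-\ell}$, rescaled to unit norm. By (\ref{bm}) and integration by parts, this changes $Z_{k,F}$ by $O_P(u\tau^{1/2})\approx0$.

Let $M_k^\circ(F,q)$ be the resulting supremum over the $q$-th interval. Different intervals now use disjoint Brownian increments. The vectors $(M_k^\circ(F,q))_k$ are therefore independent over $(F,q)$, and by scaling their law does not depend on $q$. By (\ref{bm}), ${\sf E}M_k^\circ=o(u)$. The following statements hold w.p.a.1.

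\begin{enumerate}
\item Any two of these suprema with different $(F,q)$ differ by at least $L^{-3}$. By (S5) the probability of failure is $O(L^2L^{-3}u)$. Exact ties have probability zero.
\item For each $k$ and each eligible $F$, at least $K$ intervals have $(M_k^\circ)^2\ge(1-\eta/2)u^2$. Indeed each supremum dominates the modulus of a standard normal variable, so the count dominates a binomial variable with mean $L^{\eta/2-o(1)}$.
\item No interval has squared suprema above $3u^2/4$ on two different faces, whether for equal or different $k$. By (S5) and independence, the probability of failure is at most $L\cdot L^{-3/2+o(1)}$.
\end{enumerate}

Using the blocks, define $(F_k,q_k)$ recursively as the maximiser of $M_k^\circ$ among eligible cells not chosen before. Statements 1 and 2 give the claims in (a) about heights. The chosen cells are distinct, so statement 3 shows that the $q_k$ are distinct w.p.a.1. The construction is equivariant under permutations of the block labels. Given that they are distinct, the $q_k$ are thus a uniform sample without replacement from $\{1,\dots,Q\}$. This proves the limit law.

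Next rank the segments by the maximum of $M_k^\circ$ over eligible faces. The top $K$ form a uniformly random subset, so w.p.a.1 none is a gap and they lie in different blocks. By statement 1, there are then $K$ distinct eligible cells whose heights exceed all values in gaps by $L^{-3}/2$. One of them was not chosen before step $k$, so its height is at most $M_k(F_k,q_k)$. This completes (a).

For (b), restrict $-\log t$ to a unit interval. Consider the process $y_1\T W_F(\phi_t)+y_2\T W_F(\chi_{t,t'})$, indexed by $t$, $t'$ and $|y_1|^2+|y_2|^2=1$. It has unit variances, and its expected supremum is $O((\log\lambda)^{1/2})=o(u)$ by (\ref{bm}) and (\ref{atom}). By (S5), its supremum exceeds $(1+\eta)^{1/2}u$ with probability at most $L^{-1-\eta+o(1)}$. Sum over the $O(L)$ unit intervals. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th1}}. We prove by induction on $k$ that w.p.a.1 step $k$ adds a main effect with face $F_k$ and level $s_k$ in block $q_k$, and that $|Z_{k,F_k}(s_k)|\approx M_k(F_k,q_k)$. Then $V_k=\gamma q_k/Q+o_P(1)$, and the theorem follows from Lemma \ref{le2}.

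Assume the claim for all $i<k$, and put $h_i=\phi_{t_i}^{F_i}$. Since $\eta$ is arbitrary, Lemma \ref{le2}(a) shows that the component of $W_{F_i}(\phi_{t_i})$ along $\omega_i$ asymptotically exhausts the bound in Lemma \ref{le2}(b). Hence
\begin{equation}\label{peak}
W_{F_i}(\phi_{t_i})=\pm u\,\omega_i+o_P(u),\qquad W_{F_i}(\chi_{t_i,t})=o_P(u),
\end{equation}
uniformly over $t$ in the main zone with $0<|\log(t/t_i)|\le\lambda$. W.p.a.1 any two of $q_1,\dots,q_K$ differ by at least $4$. By Lemma \ref{le1}(b) and (\ref{atom}), the $h_i$ together with an orthonormal basis of the affine functions have Gram matrix $\approx$ the identity.

\medskip\noindent\emph{Choice of the covariate when $k\le p$.} The current space is
\[
\cS={\rm span}\{1,x_1,\dots,x_{k-1},h_1,\dots,h_{k-1}\}.
\]
Let $\cS'$ be its enlargement by a candidate pair whose new covariate is $x_l$. Modulo $\cS$, we have $Y=b_l(x_l-1/2)1\{l\ge k\}+\xi$, where $\xi$ is centred, sub-Gaussian and independent of $x_1,\dots,x_{k-1},x_l$. The space $\cS'$ belongs to a family of $n^{O(1)}$ spaces of bounded dimension that is determined by these covariates. So (S1) gives $|\Pi_{\cS'}\xi|^2=O_P(L)$ uniformly. Likewise $|\Pi_{\cS}(x_l-1/2)|^2=O_P(L)$ for $l\ge k$. The reduction in RSS is therefore
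\[
b_l^2\,|\Pi_{\cS'}(x_l-1/2)|^2\,1\{l\ge k\}+o_P(n).
\]
This equals $nb_k^2/12+o_P(n)$ for a main effect in $x_k$, and it is smaller by at least $cn$ if $l\ne k$.

It remains to consider $l=k$ with a parent hinge in some $x_i$, $i<k$. Take the box on which $x_1,\dots,x_{k-1}\in[1/4,3/4]$ and $x_k$ lies in a half of $[0,1]$ whose interior misses the new knot. On this box, every element of $\cS'$ is a combination of $1,x_1,\dots,x_{k-1}$ and $(D^{F_i}-t_i)x_k$. Now $t_i\to0$, and the functions $1,x_1,\dots,x_k,D^{F_i}x_k$ are linearly independent on the box. By the law of large numbers, $x_k$ has squared distance at least $cn$ from $\cS'$. So this candidate also loses by at least $cn$, and step $k$ adds a main effect in $x_k$.

\medskip\noindent\emph{Choice of the knot.} Let $\Pi$ be the projection onto the span of $1,x_1,\dots,x_{\min(k,p)}$ and $h_1,\dots,h_{k-1}$. By the preceding argument, or because $R=1$ when $k>p$, the step maximises
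\[
\Lambda(h)=\frac{|\langle\xi^{(k)},h-\Pi h\rangle|}{\sigma_k\,|h-\Pi h|}
\]
over short hinges $h=\phi_t^F$ on eligible faces, with $0/0=0$. By (S1) as above, $|\Pi\xi^{(k)}|=O_P(L^{1/2})$. The projection of $\xi^{(k)}$ onto the span of $1,x_1,\dots,x_{\min(k,p)}$ has norm $O_P(1)$. There are three kinds of candidate.

If $t$ is outside the main zone, Lemma \ref{le1}(c) shows that for the normalised hinge the denominator is bounded below and the numerator is $o_P(u)$. So $\Lambda=o_P(u)$.

Suppose that $t$ is in the main zone, with $F=F_i$ and $|s-s_i|\le\lambda$ for some $i<k$. If $t=t_i$ then $\Lambda=0$. Otherwise we may replace $h$ by $\chi_{t_i,t}^F$ without changing $\Lambda$. By Lemma \ref{le1}(b) and (\ref{atom}), this vector has norm $\approx1$ and its image under $\Pi$ has norm $\approx0$. So $\Lambda=o_P(u)$ by Lemma \ref{le1}(a) and (\ref{peak}).

Call the remaining candidates \emph{free}. For them $|h|\approx1$ and $|\Pi h|\approx0$, so $\Lambda\approx|Z_{k,F}(s)|$.

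All candidates in the cell $(F_k,q_k)$ are free, and none in an earlier cell is. W.p.a.1 successive candidates are at most $CL^2/N\le CL^2\tau t_0$ apart. Also $W_F(\phi_t)=\sqrt3\,t^{-3/2}\int_0^tW_F(v)dv$, so by (\ref{bm}) the derivative of $Z_{k,F}$ is $O_P(u)$ throughout the main zone. The best candidate in $(F_k,q_k)$ therefore has $\Lambda\approx M_k(F_k,q_k)$. By Lemma \ref{le2}(a), it beats every candidate outside this cell. The induction is complete. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th2}}. The limit in Theorem \ref{th1} has a density. Outside an event of arbitrarily small limiting probability, we may thus assume that the $V_k$ stay a fixed distance from each other and from $0$, $1/3$ and $1/2$.

(i) The full space is spanned by the affine functions and $h_1,\dots,h_K$, so it contains $G$. By Lemma \ref{le1}(a) and (\ref{peak}), $|\langle\varepsilon,h_k\rangle|/u\to\sigma^2/\sigma_k$ in probability. The GCV of the chosen model is at most that of the full model, so its RSS is larger by at most $O(|\varepsilon|^2/n)=O_P(1)$. By Pythagoras, the two fitted vectors differ by $O_P(1)$. Since the Gram matrix is $\approx$ the identity,
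\[
\widetilde G-G=a+\sum_k\zeta_kh_k,\qquad a\text{ affine},\quad|a|=O_P(1),\quad|\zeta_k|/u\stackrel{P}{\to}\sigma^2/\sigma_k .
\]
This is an identity of functions, because the basis is linearly independent on the sample. As $\Vert h_k\Vert_2^2=1/n$, the bound on $\Vert\widetilde G-G\Vert_2$ follows.

Let $x_{j_k}$ be the covariate of the $k$-th knot, and let $A_k$ be the slab between this knot and its face. Then
\begin{equation}\label{grad}
\widetilde G'(x)=\widetilde b+\sum_k\theta_k1_{A_k}(x)\,e_{j_k},
\end{equation}
where $\widetilde b=b+O_P(n^{-1/2})$ and $|\theta_k|=\sqrt3|\zeta_k|(nt_k^3)^{-1/2}=n^{(3V_k-1)/2+o_P(1)}$.

Since $\theta_k\ne0$, every knot appears in a retained term. A covariate $x_j$ with $r$ knots has $r+1$ terms in the full model. If one were deleted, each of these knots would appear exactly once. A short hinge contributes $0$ to $\widetilde b_j$, and a long hinge would contribute $-\theta_k$. So $-\widetilde b_j$ would be a sum of some of the $\theta_k$. Their exponents are distinct and non-zero, so any such sum is either vanishingly small or divergent. This contradicts $\widetilde b_j\to b_j\ne0$.

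(ii) Put $\mu_k=\theta_k{\sf P}_n(A_k)$, $\nu_k=\theta_k^2{\sf P}_n(A_k)$ and $r_k=|\mu_k|+\nu_k$. Since ${\sf P}_n(A_k)/t_k\approx1$,
\[
|\mu_k|=n^{(V_k-1)/2+o_P(1)},\qquad\nu_k=n^{2V_k-1+o_P(1)},\qquad r_k=n^{\psi(V_k)+o_P(1)} .
\]
By (\ref{grad}),
\[
\tSig=\widetilde b\widetilde b\T+\sum_k\mu_k(e_{j_k}\widetilde b\T+\widetilde be_{j_k}\T)+\sum_{k,l}\theta_k\theta_l{\sf P}_n(A_k\cap A_l)e_{j_k}e_{j_l}\T,
\]
and $|\theta_k\theta_l|{\sf P}_n(A_k\cap A_l)\le(\nu_k\nu_l)^{1/2}$. Let $\mu,\nu,r$ refer to the knot with the largest $r_k$. The function $\psi$ is strictly increasing with $\psi(0)=-1/2$. So this is the knot with $V_k=V$, and both $|\widetilde b-b|$ and the other $r_k$ are $o_P(r)$. Hence
\begin{equation}\label{dom}
\tSig-\Sig=\mu(e_Jb\T+be_J\T)+\nu e_Je_J\T+o_P(r).
\end{equation}
The two matrices on the right are linearly independent, so the norm is of exact order $r$.

If $V<1/2$, then $r\to0$. First-order perturbation of the simple eigenvalue $|b|^2$ of $bb\T$ gives
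\begin{equation}\label{vec}
|\widetilde\beta-\beta|=|b|^{-2}(1-\beta_J^2)^{1/2}\,\big|\,\mu|b|+\nu\beta_J\,\big|+o_P(r).
\end{equation}
Here $0<|\beta_J|<1$, and one of $|\mu|$ and $\nu$ dominates the other because $V$ is away from $1/3$. So (\ref{vec}) is of exact order $r$. If $V>1/2$, then $\tSig/\nu=e_Je_J\T+o_P(1)$. Thus $\widetilde\beta=\pm e_J+o_P(1)$, which stays away from $\beta$.

(iii) Only the last inequality remains. Let the subscript $-J$ denote removal of the $J$-th coordinate. Put $\delta=\widetilde\beta_{-J}/\widetilde\beta_J=o_P(1)$, let $\bar\delta$ be its $\ell_1$ norm, and set $y=x_J+\delta\T x_{-J}$. The map $x\mapsto(y,x_{-J})$ preserves volume, and the image of the cube contains $[\bar\delta,1-\bar\delta]\times[0,1]^{p-1}$. In these coordinates $g(\widetilde\beta\T x)$ depends only on $y$, while $G=b_0+b_Jy+(b_{-J}-b_J\delta)\T x_{-J}$. Integrating first over $x_{-J}$ gives the lower bound $(1-2\bar\delta)|b_{-J}-b_J\delta|^2/12$. \hfill$\Box$

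\bigskip
\noindent{\bf Proof of Theorem \ref{th3}}. Let $g_j=(D^{F_j}-t_j)_+$ and $\bar h_j=(t_j-D^{F_j})_+$ be the long and short hinges, so that $D^{F_j}=g_j-\bar h_j+t_j$. Fix $I$, let $\cS_I$ be the reduced space, and put $t_I=\max_{j\in I}t_j$, with $t_\emptyset=0$. Then $G=G_I+\Delta$, where $G_I\in\cS_I$ and $\Delta=\sum_{j\in I}\pm b_j\bar h_j$. The fit is $G_I+\Pi_{\cS_I}\Delta+\Pi_{\cS_I}\varepsilon$.

As a basis of $\cS_I$, take the normalised constant and two groups of centred, normalised vectors. The first group is formed from $g_j$, $j\in I$, and the second from $x_k$ and $h_k$, $k\notin I$. The Gram matrix is $\approx$ the identity. As in the previous proof, the coordinates of $\Pi_{\cS_I}\varepsilon$ are of exact order $u$ for the $h_k$, and $O_P(1)$ otherwise.

Let $f$ be $g_j$ or $\bar h_j/t_j$, and let $v$ be a centred basis vector in another covariate $x_k$. We claim that $\langle f,v\rangle=O_P(L^{1/2})$. Given $x_k$ there are $O(n)$ possible $v$, and $|f|\le1$ pointwise. Hoeffding's inequality and a union bound prove the claim when the knot of $f$ lies in $n^{-3}\mathbb Z$. Rounding the knot changes the entries of $f$ by $O(n^{-2})$, so the claim holds in general.

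Consequently the Gram entries between the two groups are $O_P((L/n)^{1/2})$. The inner products of $\Delta$ with the second group are $O_P(t_IL^{1/2})=o_P(1)$. Those with the first group are $O_P(n^{1/2}t_I^2+1)$, since $\bar h_j$ has $O_P(nt_j)$ non-zero entries, each at most $t_j$. The normal equations now show that the coordinates of $\Pi_{\cS_I}\Delta$ are $O_P(n^{1/2}t_I^2+1)$ in the first group and $o_P(1)$ in the second.

So (\ref{grad}) holds with $\widetilde b=b+O_P(n^{-1/2}+t_I^2)$. For $k\notin I$, $\theta_k$ has the same order as before. For $j\in I$ we have $\theta_j=-\widetilde b_j$, so $r_j$ is of exact order $t_j=n^{-V_j}$, and
\[
\mu_j|b|+\nu_j\beta_j=-t_jb_j|b|(1-\beta_j^2)\{1+o_P(1)\}.
\]
There is thus no cancellation in (\ref{vec}). In the limit the exponents of the $r_j$ are almost surely distinct and different from $-1/2$. If the largest exceeds $-1/2$, the argument from (\ref{dom}) onwards applies to the corresponding covariate. Otherwise the error is $O_P(n^{-1/2})$. Hence
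\[
{\cal E}(I)=\max\Big\{-\tfrac12,\ \max_{j\in I}(-V_j),\ \max_{k\notin I}\min(\psi(V_k),0)\Big\}+o_P(1).
\]
The right side is minimised by $I_*=\{j:V_j>1/3\}$. This gives the stated formula. Its value never exceeds $-1/3$, and it is at least $-1/3-\eta/2$ if some $V_j$ lies in $(1/3-\eta,1/3)$. That event has positive limiting probability when $\gamma\ge1/3$.

It remains to treat BIC. The full fitted vector is within $O_P(u)$ of $G$. So for any submodel, the square root of the increase in RSS equals the distance from $G$ to the submodel, up to $O_P(u)$. After normalisation, the terms $1,g_j,\bar h_j$ have a Gram matrix with eigenvalues bounded away from zero. The coefficients of $G$ on them have exact order $n^{1/2}$ for $g_j$ and $(nt_j^3)^{1/2}$ for $\bar h_j$. Deleting only short hinges in $I_*$ therefore costs $O_P(u^2)=o_P(L)$, while any other set of deletions costs more than $L^2$ w.p.a.1. The backward pass thus removes the short hinges in $I_*$ first, and BIC chooses the resulting model. \hfill$\Box$

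\bigskip
\noindent{\bf Proof of Theorem \ref{th4}}. Let ${\cal P}$ be the span of the functions of at most $R$ covariates that are multilinear on each grid cell, with discontinuities allowed. It has dimension $O(N^R)$, and it contains all candidate terms and their partial derivatives. The ANOVA components of $f\in{\cal P}$ under Lebesgue measure are functions of the same kind, with norms at most $\Vert f\Vert_2$. Hence $\sup|f|\le CN^{R/2}\Vert f\Vert_2$.

Take a basis of ${\cal P}$ that is orthonormal for the design. By the matrix Chernoff inequality \citep[Theorem 1.1]{T12}, its empirical Gram matrix is within $1/2$ of the identity, except with probability $CN^R\exp(-cn/N^R)\to0$. So w.p.a.1,
\begin{equation}\label{equiv}
c\Vert f\Vert_2\le\Vert f\Vert_n\le C\Vert f\Vert_2\qquad\text{for all }f\in{\cal P}.
\end{equation}

Put $\delta=(mL/n)^{1/2}$, and let $f=\widetilde G-G_o$, the projection of the noise. There are at most $n^{Cm}$ sets of $m$ terms. By (S1) and a union bound over all sets and all $m$, $\Vert f\Vert_2\le C\delta$ w.p.a.1. In each coordinate, $f$ is continuous and linear on intervals of length $1/N$. Therefore $\Vert\partial_jf\Vert_2\le CN\delta$, and the $L^2$ norm of $f$ on each face is at most $CN^{1/2}\delta$. Expanding $\widetilde G'=G'+(G_o'-G')+f'$ and using (\ref{equiv}), we obtain
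\[
\Vert\tSig-\Sig\Vert\le C\max_{j,k}|{\sf P}_n(\partial_jf\,\partial_kG)|+C(N^2\delta^2+\rho_n+\rho_n^2)+O_P(n^{-1/2}).
\]
The product of $\partial_kG$ and the design density is Lipschitz. Integration by parts in $x_j$ thus gives $|{\sf P}(\partial_jf\,\partial_kG)|\le CN^{1/2}\delta$.

For the sampling error we use Theorem 2.1 of \citet{BT08}. It states that i.i.d.\ centred square-integrable variables $\eta_i$ satisfy
\[
{\sf P}\Big(\big|\textstyle\sum_i\eta_i\big|\ge z,\ \sum_i\eta_i^2+n{\sf E}\eta_1^2\le y\Big)\le2e^{-z^2/(2y)} .
\]
For each set of $m$ terms, take a $1/2$-net of the $\Vert\cdot\Vert_2$ unit sphere in the span of their $j$-th derivatives. It can be chosen with at most $5^m$ elements. For $g$ in the net, let $\eta_i$ be the centred value of $g\,\partial_kG$ at $X_i$. On the event (\ref{equiv}) we may take $y=Cn$. Take $z$ to be a large multiple of $n\delta$, and sum over nets, sets and $m$. W.p.a.1 this gives
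\[
|({\sf P}_n-{\sf P})(\partial_jf\,\partial_kG)|\le C\delta\Vert\partial_jf\Vert_2\le CN\delta^2 .
\]
The bound for $\tSig$ follows. The Davis--Kahan theorem \citep{YWS15} bounds $\Vert\widetilde{\mathbf B}\widetilde{\mathbf B}\T-{\mathbf B}{\mathbf B}\T\Vert$ by $C\Vert\tSig-\Sig\Vert$ divided by the smallest positive eigenvalue of $\Sig$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th5}}. Write $f=\widetilde G-G$.

(i) Fix a small $\eta>0$. Statement 2 in the proof of Lemma \ref{le2} remains true within any fixed fraction of the blocks. Apply it to the first coordinate of $W_F$ and the blocks nearest the boundary. By Lemma \ref{le1} and the spacing of the candidates, w.p.a.1 some candidate $h=\phi_t^F$ has
\[
t_0\le t\le n^{\eta-\gamma},\qquad|h|\approx1,\qquad|\langle\varepsilon,h\rangle|\ge\sigma u/2 .
\]
Adding its pair would lower the RSS by at least $\langle\varepsilon-f,h\rangle^2/|h|^2$, and this is $o_P(u^2)$ by saturation. So $|\langle f,h\rangle|\ge1$ w.p.a.1. Since $\sum_i|h(X_i)|\le C(nt)^{1/2}$, we get $\sup f^2\ge cn^{\gamma-1-\eta}$.

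Write $f=f_0+\sum_jf_j(x_j)$ with $\int f_j=0$. The components are orthogonal. Each $f_j$ has a zero, so $\sup f_j^2\le2\Vert f_j\Vert_2\Vert f_j'\Vert_2$. Thus
\[
\sup f^2\le C\Vert f\Vert_2(\Vert f\Vert_2+\Vert f'\Vert_2).
\]
As $G'$ is bounded and $\eta$ is small, $\Vert\widetilde G'\Vert_2\ge n^{a+\gamma-1-2\eta}$ w.p.a.1.

The derivative $\partial_j\widetilde G$ is constant on each interval $[t,t')$ into which $T_j$ cuts $[0,1)$. W.p.a.1 each such interval has length at most $CL^2$ times its empirical measure. For grid knots this follows from (S2). For sample knots, the interval contains an observation and has length at most $CL^2/n$. Hence ${\rm tr}\,\tSig\ge cL^{-2}\Vert\widetilde G'\Vert_2^2$. Since $\eta$ is arbitrary, (i) follows.

(ii) Theorem \ref{th1} describes the first $p$ steps, so the full space contains $G$ and $h_1,\dots,h_p$. It is one of $n^{O(1)}$ spaces of bounded dimension, and GCV changes the fitted vector by $O_P(1)$. By (S1) and (\ref{peak}), w.p.a.1 we have $|f|^2\le CL$ and $|\langle f,h_j\rangle|\ge1$ for all $j\le p$.

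Fix $j$, and put $t=t_j$ and $\alpha=(nt)^{-1/2}/8$. The level sets of $f$ and $\partial_jf$, and their intersections with slabs, are defined by boundedly many polynomial inequalities of bounded degree. They therefore lie in a fixed VC class. By (S2), their empirical and Lebesgue measures are comparable once either exceeds $c/(NL)$, because $NL^2=o(n)$.

The slab $A_j$ contains at most $2nt$ observations, and $|f|$ sums to at least $(nt)^{1/2}/2$ over them. By the Cauchy--Schwarz inequality, $|f|\ge\alpha$ at $cnt/L$ or more of them. So $A_j\cap\{|f|\ge\alpha\}$ has volume at least $ct/L$, and the lines parallel to $e_j$ that meet it have measure at least $c/L$. By Markov's inequality, $\{|f|\ge\alpha/2\}$ has volume at most $CLt$. Let $T$ be a grid depth equal to a sufficiently large constant multiple of $L^2t$, up to rounding. On at least half of those lines, $f$ must then vary by $\alpha/2$ over the depths $[0,T]$.

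The knots in $x_j$ cut $[0,T]$ into at most $K+1$ intervals, on each of which $f$ is linear in $x_j$. So there is one such interval, of length $z\in[1/N,T]$, on which $|\partial_jf|\ge c\alpha/z$ along a set of lines of measure at least $c/L$. The set $\{|\partial_jf|\ge c\alpha/z\}$ thus has volume at least $cz/L$, and its empirical measure is at least of the same order. Consequently
\[
\Vert\partial_jf\Vert_n^2\ge\frac{c\alpha^2}{Lz}\ge\frac{c}{L^3nt^2}=n^{2V_j-1-o(1)} .
\]
Since $\partial_jG$ is constant, this proves (ii). \hfill$\Box$

\end{document}
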